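\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\UB}{\mathit{UB}}
\newcommand{\LB}{\mathit{LB}}

\begin{document}

\title{A Counting Proof of the 2-Approximation for Recoverable Robust Single Machine Scheduling Under Interval Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In recoverable robust single machine scheduling under interval uncertainty, $n$ jobs are sequenced twice, with non-negative processing times $\bm{p}$ and $\bm{q}$. At least $\Delta$ jobs must keep their position, and the cost is the total completion time over both stages. Bold and Goerigk proved that sorting by $p_j+q_j$ in both stages is a 2-approximation. Their proof uses an uncrossing lemma and three applications of linear programming duality.

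We prove the same theorem in a few lines by counting the jobs near the ends of two schedules. A refinement of the count shows that the worst-case ratio of this sorting rule is exactly $2-1/(\lfloor (n-\Delta)/2\rfloor+1)$.
\end{abstract}

\section{Introduction}

This paper concerns a two-stage version of $1||\sum C_j$, the problem of sequencing jobs on one machine so that their completion times have the smallest possible sum. When processing times are uncertain, a planner may wish to revise the sequence once they are known, while leaving part of it in place. We ask how much is lost by never revising it.

Let $N=\{1,\dots,n\}$ be the set of jobs. We record a schedule by counting positions from the end: the last job has \emph{rank} 1, the job before it has rank 2, and so on. A schedule is thus a member $\bm{a}$ of the set $\Pi$ of permutations of $N$, where $a_j$ is the rank of job $j$. The processing time $p_j$ contributes to exactly $a_j$ completion times, so the nominal problem is to minimise $\sum_{j\in N}a_jp_j$ over $\Pi$.

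In the two-stage problem, the data are processing times $\bm{p},\bm{q}\in\mathbb{R}^n_{\ge0}$ and a number $\Delta\in\{0,\dots,n\}$, and the task is to solve
\begin{align*}
\OPT=\min\ &\sum_{j\in N}(a_jp_j+b_jq_j)\tag{RecSMSP}\label{eq:rec}\\
\text{s.t. }&|\{j\in N:a_j=b_j\}|\ge\Delta\\
&\bm{a},\bm{b}\in\Pi.
\end{align*}
This is the problem of \citet{bold2021}, with their position $i$ written as rank $n+1-i$. It is recoverable robust in the sense of \citet{liebchen2009}. Indeed, if each second-stage time ranges over an interval, then the upper endpoints form a worst case for every schedule, and we take these as $\bm{q}$.

Intersection constraints of this kind have been studied for several other problems. \citet{fischer2020} show that the assignment version with general costs is W[1]-hard in $\Delta$ and in $n-\Delta$, and solve it in polynomial time when one cost matrix is Monge and the other anti-Monge. \citet{goerigk2021} give a 4-approximation for the metric travelling salesman version.

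For \eqref{eq:rec} itself, the main theorem of \citet[Theorem~4]{bold2021} says that the best common schedule for the two stages is a 2-approximation. Theirs is the only earlier proof of which we are aware. It first reduces to `fully-crossed' instances, where $\bm{p}$ and $\bm{q}$ are oppositely ordered, by means of the assignment dual and a concavity argument. It then dualises an inner assignment problem to write the worst ratio as a linear program, dualises that program in turn, and exhibits a solution of value 2.

That solution fills a schedule from the back, alternating between the two ends of the job list, and it is the starting point of our proof. We observe that any two schedules can be merged from the back and that the cost of the result can be bounded directly. This removes both the reduction and the linear programs. The ingredients are familiar from other settings. The count we use is the union bound behind the classical inequality $(f+g)^*(s+t)\le f^*(s)+g^*(t)$ for decreasing rearrangements \citep[Chapter~2]{bennett1988}, which gives quasi-triangle inequalities in Lorentz spaces in much the same way. In scheduling, \citet{fotakis2013}, extending \citet{moseley2011}, merge two schedules by sorting on the larger of a job's two completion times, whereas we sort on the smaller of its two ranks. None of these results is needed below.

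The paper is organised as follows. Section~\ref{sec:properties} sets out the two bounds to be compared. Section~\ref{sec:approx} proves the 2-approximation. As a supplement, it then determines the exact ratio of the algorithm for all $n$ and $\Delta$, which \citet{bold2021} left undetermined. Section~\ref{sec:conclusions} concludes.

\section{Problem properties}\label{sec:properties}

Following \citet{bold2021}, we consider the two extreme values of $\Delta$. Requiring the schedules to coincide gives
\[
\UB=\min_{\bm{c}\in\Pi}\ \sum_{j\in N}c_j(p_j+q_j),\tag{UB-SMSP}\label{eq:ub}
\]
while choosing them freely gives
\[
\LB=\min_{\bm{a},\bm{b}\in\Pi}\ \sum_{j\in N}(a_jp_j+b_jq_j).\tag{LB-SMSP}
\]
A pair $(\bm{c},\bm{c})$ is feasible for every $\Delta$, so $\LB\le\OPT\le\UB$.

Problem \eqref{eq:ub} is the nominal problem with processing times $p_j+q_j$. If a longer job directly precedes a shorter one, swapping them lowers the cost by the difference of their lengths, and swapping jobs of equal length changes nothing. Hence any order of non-decreasing $p_j+q_j$ is optimal. This is the rule of \citet{smith1956}, and it takes $O(n\log n)$ time.

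\section{The 2-approximation algorithm}\label{sec:approx}

We state the guarantee against $\LB$, which is the stronger form that the original proof also establishes.

\begin{theorem}[\citealp{bold2021}]\label{thm:main}
For all $\bm{p},\bm{q}\in\mathbb{R}^n_{\ge0}$ we have $\UB\le2\,\LB$. Hence, for every $\Delta\in\{0,\dots,n\}$, using an optimal solution of \eqref{eq:ub} in both stages is a 2-approximation for \eqref{eq:rec}.
\end{theorem}

\begin{proof}
Take any two schedules $\bm{a},\bm{b}$, put $m_j=\min\{a_j,b_j\}$, and number the jobs so that $m_1\le\dots\le m_n$. Each of the jobs $1,\dots,j$ is among the last $m_j$ jobs of $\bm{a}$ or among the last $m_j$ jobs of $\bm{b}$. Therefore
\begin{equation}
j\le 2m_j\qquad\forall j\in N.\label{eq:count}
\end{equation}
The schedule that gives rank $j$ to job $j$ now shows that
\[
\UB\le\sum_{j\in N}j\,(p_j+q_j)\le2\sum_{j\in N}m_j(p_j+q_j)\le2\sum_{j\in N}(a_jp_j+b_jq_j).
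\]
Minimising over $\bm{a}$ and $\bm{b}$ gives $\UB\le2\,\LB\le2\,\OPT$.
\end{proof}

Table~\ref{tab:example} illustrates the proof for the processing orders $(6,4,2,5,3,1)$ and $(3,1,5,6,4,2)$. They merge into the order $(6,5,4,3,2,1)$, in which no job has more than twice either of its original ranks.

\begin{table}[htb]
\centering
\begin{tabular}{l|rrrrrr}
job, and merged rank, $j$&1&2&3&4&5&6\\
\hline
first-stage rank $a_j$&1&4&2&5&3&6\\
second-stage rank $b_j$&5&1&6&2&4&3\\
smaller rank $m_j$&1&1&2&2&3&3
\end{tabular}
\caption{Merging two schedules of six jobs from the back.}
\label{tab:example}
\end{table}

We now turn to tightness. On fully-crossed 0-1 instances with $\Delta/n=\gamma$, \citet{bold2021} found that $\UB/\OPT$ tends to $2/(1+\gamma^2)$, and they raised the possibility of a better guarantee than 2 when $\Delta>0$. Bringing the intersection constraint into the count above settles this for their sorting rule.

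\begin{theorem}\label{thm:exact}
Let $n\ge1$ and $\Delta\in\{0,\dots,n\}$, and set
\[
s=\left\lfloor\frac{n-\Delta}{2}\right\rfloor,\qquad\rho=\frac{2s+1}{s+1}=2-\frac1{s+1}.
\]
Then $\UB\le\rho\,\OPT$ for all $\bm{p},\bm{q}\in\mathbb{R}^n_{\ge0}$. Equality holds for some $\bm{p},\bm{q}\in\{0,1\}^n$ with $\OPT>0$.
\end{theorem}

\begin{proof}
Let $(\bm{a},\bm{b})$ be optimal for \eqref{eq:rec}, and define $m_j$ and number the jobs as in the previous proof. Fix $j$, and let $A$ and $B$ be the sets of the last $m_j$ jobs of $\bm{a}$ and $\bm{b}$, respectively. The sets $A\setminus B$ and $B\setminus A$ are disjoint, have equal size, and contain only jobs that change position. At most $n-\Delta$ jobs do so, and hence $|B\setminus A|\le s$. Since $\{1,\dots,j\}\subseteq A\cup B$, we obtain
\begin{equation}
j\le m_j+s\qquad\forall j\in N.\label{eq:count2}
\end{equation}

We claim that
\begin{equation}
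\frac{k(k+1)}2\le\rho\sum_{j\in S}m_j\qquad\text{for every set $S$ of $k$ jobs.}\label{eq:sets}
\end{equation}
As the $m_j$ are sorted, it suffices to treat $S=\{1,\dots,k\}$. Suppose first that $k\le2s+1$, so that $\ell=\lfloor k/2\rfloor\le s$. The sum $\sum_{j=1}^k\lceil j/2\rceil$ equals $\ell(\ell+1)$ if $k=2\ell$, and $(\ell+1)^2$ if $k=2\ell+1$. In both cases,
\[
\frac{k(k+1)}2=\frac{2\ell+1}{\ell+1}\sum_{j=1}^k\lceil j/2\rceil\le\rho\sum_{j=1}^km_j,
\]
because $m_j\ge\lceil j/2\rceil$ by \eqref{eq:count}. For $j>2s+1$, inequality \eqref{eq:count2} gives $m_j\ge s+1$, and therefore $j\le m_j+s\le\rho\,m_j$. Adding these inequalities to the case $k=2s+1$ proves \eqref{eq:sets} for all larger $k$.

Inequality \eqref{eq:sets} does not depend on how the jobs are numbered. Put $w_j=p_j+q_j$, renumber so that $w_1\ge\dots\ge w_n$, and let $w_{n+1}=0$. Summation by parts gives
\begin{align*}
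\UB\le\sum_{j\in N}jw_j&=\sum_{k\in N}(w_k-w_{k+1})\frac{k(k+1)}2\\
&\le\rho\sum_{k\in N}(w_k-w_{k+1})\sum_{j=1}^km_j=\rho\sum_{j\in N}m_jw_j\le\rho\,\OPT.
\end{align*}

It remains to attain equality. If $s=0$, then $\rho=1$, and we may set all processing times to 1. If $s\ge1$, take $s$ jobs with $(p_j,q_j)=(1,0)$, another $s$ jobs with $(0,1)$, and $n-2s\ge\Delta$ jobs with $(0,0)$. Then $\UB=1+\dots+2s=s(2s+1)$. Run the $(0,0)$ jobs first, in the same order in both stages, and end each stage with the $s$ jobs that have length 1 in it. This pair of schedules is feasible and costs $s(s+1)=\UB/\rho$. Together with the bound just proved, this gives $\OPT=\UB/\rho>0$.
\end{proof}

For $s\ge1$, these extremal instances are the fully-crossed 0-1 instances of \citet{bold2021} on $2s$ jobs, padded with empty jobs that absorb the intersection constraint. The supremum of the ratio remains $\rho$ if processing times must be positive, since we can add $\varepsilon>0$ to all of them and both $\UB$ and $\OPT$ are continuous in $\varepsilon$. In particular, if $\Delta\le\gamma n$ for a fixed $\gamma<1$, the worst-case ratio of the sorting rule tends to 2 as $n\to\infty$.

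Finally, as in \citet[Corollary~7]{bold2021}, the guarantee passes to solutions in which only a chosen set of jobs is held in place.

\begin{corollary}
Let $\bm{p},\bm{q}\in\mathbb{R}^n_{\ge0}$ and $M\subseteq N$ with $|M|\ge\Delta$. A cheapest pair of schedules with $a_j=b_j$ for all $j\in M$ is a $\rho$-approximation for \eqref{eq:rec}, with $\rho$ as in Theorem~\ref{thm:exact}.
\end{corollary}

\begin{proof}
The pair is feasible because $|M|\ge\Delta$. Every pair $(\bm{c},\bm{c})$ agrees on $M$, so the cost is at most $\UB\le\rho\,\OPT$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The 2-approximation of \citet{bold2021} rests on one fact: the last $t$ positions of two schedules hold at most $2t$ jobs between them. If the schedules agree on at least $\Delta$ jobs, these positions also hold at most $t+\lfloor(n-\Delta)/2\rfloor$ jobs. For non-negative processing times, the two counts together give the exact worst-case ratio of sorting by $p_j+q_j$.

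The tightness statement concerns only solutions that use the same schedule twice. It does not rule out better guarantees for methods that use the permitted changes, such as the greedy heuristic of \citet{bold2021}. Neither that question nor the complexity of \eqref{eq:rec} is addressed here.

\begin{thebibliography}{}

\bibitem[Bennett and Sharpley(1988)]{bennett1988}
Bennett, C. and Sharpley, R. (1988).
\newblock {\em Interpolation of Operators}.
\newblock Academic Press.

\bibitem[Bold and Goerigk(2021)]{bold2021}
Bold, M. and Goerigk, M. (2021).
\newblock Investigating the recoverable robust single machine scheduling problem under interval uncertainty.
\newblock {\em arXiv preprint arXiv:2107.09310}.

\bibitem[Fischer et~al.(2020)]{fischer2020}
Fischer, D., Hartmann, T.~A., Lendl, S., and Woeginger, G.~J. (2020).
\newblock An investigation of the recoverable robust assignment problem.
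\newblock {\em arXiv preprint arXiv:2010.11456}.

\bibitem[Fotakis et~al.(2013)]{fotakis2013}
Fotakis, D., Milis, I., Zampetakis, E., and Zois, G. (2013).
\newblock Scheduling MapReduce jobs and data shuffle on unrelated processors.
\newblock {\em arXiv preprint arXiv:1312.4203}.

\bibitem[Goerigk et~al.(2021)]{goerigk2021}
Goerigk, M., Lendl, S., and Wulf, L. (2021).
\newblock On the recoverable traveling salesman problem.
\newblock {\em arXiv preprint arXiv:2111.09691}.

\bibitem[Liebchen et~al.(2009)]{liebchen2009}
Liebchen, C., L{\"u}bbecke, M., M{\"o}hring, R., and Stiller, S. (2009).
\newblock The concept of recoverable robustness, linear programming recovery, and railway applications.
\newblock In {\em Robust and Online Large-Scale Optimization}, pages 1--27. Springer.

\bibitem[Moseley et~al.(2011)]{moseley2011}
Moseley, B., Dasgupta, A., Kumar, R., and Sarl{\'o}s, T. (2011).
\newblock On scheduling in map-reduce and flow-shops.
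\newblock In {\em Proceedings of the 23rd ACM Symposium on Parallelism in Algorithms and Architectures}, pages 289--298.

\bibitem[Smith(1956)]{smith1956}
Smith, W.~E. (1956).
\newblock Various optimizers for single-stage production.
\newblock {\em Naval Research Logistics Quarterly}, 3(1--2):59--66.

\end{thebibliography}

\end{document}
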